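# Subdifferential and Conjugate Calculus of Integral Functions: How Much of the Suslin Hypothesis Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hantoute and Jourani gave qualification-free formulas for the approximate subdifferential and the conjugate of a convex integral function, in Suslin locally convex spaces with Suslin duals. We determine the normed spaces in which these formulas hold for all complete σ-finite measures and all jointly measurable lower semi-continuous convex integrands with an integrable affine minorant. They are the spaces in which the measurable projection theorem holds for closed convex sections lying in a hyperplane. A Banach space has this property if and only if its density is less than the additivity $\mathrm{add}(\mathcal N)$ of Lebesgue measure. From this threshold on, the formulas fail for Lebesgue measure and indicator functions of subspaces. In particular, they fail in $\ell^\infty$, and their validity in $\ell^2(\omega_1)$ is independent of ZFC. They also fail in a dense hyperplane of $\ell^2$, and in a Suslin space whose dual is not Suslin.

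*Keywords:* Convex integral functions, normal integrands, approximate subdifferentials, Suslin spaces, measurable projection, additivity of measure.

*2020 Mathematics Subject Classification:* 49J52, 28B20, 46B26, 03E17.

## 1. Introduction

Let $(T,\mathcal E,\mu)$ be a complete σ-finite measure space, $X$ a locally convex space, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ a convex normal integrand. This means that $f$ is $\mathcal E\otimes\mathcal B(X)$-measurable and that each $f_t:=f(t,\cdot)$ is proper, convex and lower semi-continuous (lsc). Hantoute and Jourani [9] extended the sum rule of Hiriart-Urruty and Phelps [10] to the integral function
$$I_f(x):=\int_T f_t(x)\,d\mu .$$
For $f$ with an integrable affine minorant and $x\in\operatorname{dom}I_f$, their formulas read
$$\partial_\varepsilon I_f(x)=\mathrm{cl}^{w^*}\Big(\bigcup_{\varepsilon(\cdot)\in\mathcal A_\varepsilon}\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu\Big),\qquad\varepsilon>0,\tag{1}$$
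$$\partial I_f(x)=\bigcap_{\varepsilon>0}\mathrm{cl}^{w^*}\Big(\bigcup_{\varepsilon(\cdot)\in\mathcal A_\varepsilon}\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu\Big),\tag{2}$$
$$(I_f)^*=\mathrm{cl}^{w^*}\Big(\oint_T f_t^*\,d\mu\Big).\tag{3}$$
Here $\mathcal A_\varepsilon$ is the set of nonnegative integrable functions with integral at most $\varepsilon$, and $\oint$ is the continuous infimal convolution (see [9, Theorems 4.2 and 4.7, Corollary 4.4]).

These formulas need no qualification condition, but both $X$ and $X^*$ are assumed to be Suslin. In [9, Remark 4.10] this restriction is attributed to the use of measurable selection theorems, and in [9, Corollary 4.11] it is removed for finite sums. One may hope to remove it in general. Indeed, (1)–(3) only ask for scalarly measurable selections in $X^*$, and only for enough of them to fill a weak\*-dense set.

We determine exactly how far this is possible in normed spaces. Say that (1)–(3) *hold in* $X$ if they hold for all measure spaces and all integrands as above. We prove that they hold in a normed space if and only if the measurable projection theorem is true for sets whose sections are closed convex subsets of a hyperplane (Theorem 4.4). So the formulas imply a projection theorem, besides following from one. For a Banach space the criterion becomes numerical (Corollary 4.5):
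$$\text{(1)–(3) hold in }X\iff\operatorname{dens}X<\mathrm{add}(\mathcal N).\tag{4}$$
Here $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null, and $\aleph_1\le\mathrm{add}(\mathcal N)\le\mathfrak c$. The geometry of $X$ plays no role. Under the continuum hypothesis the formulas characterize separable Banach spaces. Under Martin's axiom they extend to all Banach spaces of density less than $\mathfrak c$.

The failure beyond the threshold is severe, and it requires no additional axiom. In every normed space of density $\mathfrak c$, such as $\ell^\infty$, $L^\infty[0,1]$ or $BV[0,1]$, we construct a Borel integrand over $[0,1]$ for which
$$\partial I_f(0)=X^*,\qquad\text{while the right-hand side of (2) is }\{0\}$$
(Theorem 4.1). In a Hilbert space of density at least $\mathrm{add}(\mathcal N)$, the right-hand side can be empty although $I_f=\frac12\|\cdot\|^2$ (Example 4.3).

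Separability does not replace the Suslin property either. A separable normed space in which the formulas hold must be universally measurable in its completion (Corollary 4.6), and they fail for Lebesgue measure in a dense hyperplane of $\ell^2$ (Example 4.7). Finally, the assumption on $X^*$ cannot be dropped when $X$ is Suslin (Example 4.8). All these counterexamples take the value $+\infty$. They concern the notions of normal integrand and of selection used in [9].

Earlier work beyond the Suslin setting changes either the formulas or the class of integrands. Correa, Hantoute and Pérez-Aros [5] treat arbitrary locally convex spaces by adding to $f_t$ the indicators of finite-dimensional sections of $\operatorname{dom}I_f$. Ruf [15] describes conjugates of integral functionals through essential suprema over separable subspaces. Garrido, Pérez-Aros and Vilches [8] impose a Lusin-type property on the epigraphs. For weakly or weak\* compact values, selections and almost selections are obtained by Cascales, Kadets and Rodríguez [2, 3]. The closest precedent for the condition in (4) is [14, Proposition 2.7]. There Mordukhovich and Sagara assume that $\operatorname{dens}X$ is less than the additivity of $\mu$ in order to turn almost selections of weak\* compact convex sets into selections. To our knowledge, no condition on $X$ was previously shown to be necessary for (1)–(3).

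The paper is organized as follows. Section 2 contains the notation and three measure-theoretic lemmas. Section 3 derives the formulas from the projection property. Section 4 gives the counterexamples and the characterizations.

## 2. Notation and preliminary results

Except in Example 4.8, $X\ne\{0\}$ is a real normed space, with closed unit ball $B_X$ and norm Borel σ-algebra $\mathcal B(X)$. Its density $\operatorname{dens}X$ is the least cardinality of a dense subset. If $\operatorname{dens}X\ge\kappa$ with $\kappa$ uncountable, then Riesz's lemma and transfinite induction give $\kappa$ points at mutual distances at least $1/2$. Their closed span has density $\kappa$. We write $\mathrm i_C$ for the indicator function of a set $C$, $C^\circ$ for its polar, and $C^\perp$ for its annihilator. All measures are nonzero.

A function $x^*(\cdot):T\to X^*$ is *measurable* if $\langle x^*(\cdot),x\rangle$ is measurable for every $x\in X$. It belongs to $L^1_w(T,X^*)$ if these scalar functions are integrable and $x\mapsto\int_A\langle x^*(t),x\rangle d\mu$ is continuous for every $A\in\mathcal E$. For $A=T$, this functional is denoted by $\int_Tx^*(t)d\mu$. A measurable function belongs to $L^1(T,X^*)$ if its norm has an integrable majorant.

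Throughout, $L$ denotes either $L^1(T,X^*)$ or $L^1_w(T,X^*)$, and *every result holds for both choices*. A *selection* of $F:T\rightrightarrows X^*$ satisfies $x^*(t)\in F(t)$ for all $t$ outside one negligible set. The set $\int_TF(t)d\mu$ consists of the integrals of the selections that belong to $L$. The minorization condition is
$$f_t\ge\langle\gamma(t),\cdot\rangle+\beta(t)\ \text{ for a.e. }t,\qquad\text{with }\gamma\in L,\ \beta\in L^1(T).\tag{5}$$
The continuous infimal convolution is the convex function
$$\Big(\oint_Tf_t^*d\mu\Big)(x^*):=\inf\Big\{\int_Tr\,d\mu:\ r\in L^1(T),\ x^*(\cdot)\in L,\ \int_Tx^*(t)d\mu=x^*,\ f_t^*(x^*(t))\le r(t)\text{ a.e.}\Big\}.$$
This agrees with the definition in [9] whenever the functions $t\mapsto f_t^*(x^*(t))$ are measurable.

We say that (1)–(3) *hold in* $X$ if they are true for every complete σ-finite measure space, every convex normal integrand satisfying (5) with $\operatorname{dom}I_f\neq\emptyset$, and every $x\in\operatorname{dom}I_f$.

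**Remark 2.1.** Let $t\mapsto C_t$ have graph in $\mathcal E\otimes\mathcal B(X)$ and closed convex cones as values, and put $f_t:=\mathrm i_{C_t}$. Then (5) holds, $f_t^*=\mathrm i_{C_t^\circ}$, and $\partial_\delta f_t(0)=C_t^\circ$ for all $\delta\geq0$. Hence, at $x=0$, the right-hand sides of (1) and (2) equal
$$J:=\mathrm{cl}^{w^*}\int_TC_t^\circ\,d\mu,$$
and that of (3) equals $\mathrm i_J$.

Suppose that each $x\ne0$ belongs to $C_t$ only for a negligible set of $t$. Then $I_f=\mathrm i_{\{0\}}$, and each of the three formulas asserts that $J=X^*$. All three therefore fail if there is $h\ne0$ such that $\langle x^*(t),h\rangle\le0$ a.e. for every measurable selection of $t\mapsto C_t^\circ$.

A subset of a probability space is *thick* if it has outer measure one. We use the following fact repeatedly: a measurable set containing almost all points of a thick set has measure one. An *envelope* of a set $S$ is a measurable set $B\supset S$ such that every measurable subset of $B\setminus S$ is negligible.

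A probability space is *of countable type* if it is the completion of a probability defined on a countably generated σ-algebra. Every set in $\mathcal E\otimes\mathcal B(X)$ belongs to $\mathcal E_0\otimes\mathcal B(X)$ for some countably generated $\mathcal E_0\subset\mathcal E$. The corresponding statement holds for measurable functions.

**Lemma 2.2.** *In a probability space of countable type, a union of fewer than $\mathrm{add}(\mathcal N)$ measurable sets is measurable, and it differs by a negligible set from the union of a countable subfamily. Consequently, suprema and infima of fewer than $\mathrm{add}(\mathcal N)$ measurable functions are measurable.*

**Proof.** First let the sets $A_i$ be negligible. The countably generated σ-algebra has the form $\theta^{-1}(\mathcal B([0,1]))$ for some $\theta:T\to[0,1]$. Let $\nu$ be the law of $\theta$. Then $A_i\subset\theta^{-1}(B_i)$ for some $\nu$-null Borel sets $B_i$.

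Take a Borel map $g:[0,1]\to[0,1]$ carrying Lebesgue measure to $\nu$. The set $\bigcup_ig^{-1}(B_i)$ is Lebesgue null. By Lusin's theorem, its complement contains countably many compact sets $K_n$, with union of measure one, on each of which $g$ is continuous. The Borel set $\bigcup_ng(K_n)$ has $\nu$-measure one and misses every $B_i$. Hence $\bigcup_iA_i$ is negligible.

In general, choose a countable subfamily whose union $A$ has maximal measure, and apply the first case to the sets $A_i\setminus A$. □

The next lemma is in the spirit of Montgomery [13].

**Lemma 2.3.** *Let $\Omega$ be a separable metric space, $(N_i)_{i\in I}$ a family of $G_{\delta\sigma\delta}$ subsets of $\Omega$, and $(F_i)_{i\in I}$ a locally finite family of closed subsets of $X$. Then $\bigcup_iN_i\times F_i\in\mathcal B(\Omega)\otimes\mathcal B(X)$.*

**Proof.** If the $N_i$ are open and $\mathcal V$ is a countable base of $\Omega$, the set equals
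$$\bigcup_{V\in\mathcal V}\Big(V\times\bigcup\{F_i:V\subset N_i\}\Big),$$
and the second factors are closed. The conclusion clearly passes from families $(N_{i,m})_i$, $m\geq1$, to the family $(\bigcup_mN_{i,m})_i$. It also passes to $(\bigcap_mN_{i,m})_i$ when $N_{i,m}$ decreases in $m$, because each point of $X$ lies in only finitely many $F_i$. Three such steps give the result. □

Let $\Omega:=[0,1]^{\mathbb N}$ carry the completed product Lebesgue measure. There is a measure-preserving Borel isomorphism between $\Omega$ and $[0,1]$ ([11, Theorem 17.41]), so any Borel integrand over $\Omega$ can be transported to $[0,1]$. Let $\Delta$ be the set of limit ordinals of countable cofinality below $\mathrm{add}(\mathcal N)$, and let $\Pi$ be the set of permutations of $\mathbb N$. Thus $|\Pi|=\mathfrak c$.

**Lemma 2.4.** *There are pairwise disjoint negligible $G_{\delta\sigma\delta}$ sets $N_{\delta,\pi}\subset\Omega$, $(\delta,\pi)\in\Delta\times\Pi$, such that $\bigcup_{\delta\in\Delta}N_{\delta,\pi}$ is thick for every $\pi\in\Pi$.*

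The proof sorts sequences of ordinals by their suprema. This device is familiar from nonseparable metric topology (see, e.g., [6]).

**Proof.** Put $\kappa:=\mathrm{add}(\mathcal N)$, a cardinal of uncountable cofinality. Take $\kappa$ null sets with non-null union, add $\mathbb Q$ to each, and intersect with $[0,1]$. We obtain null sets $A_\alpha$, $\alpha<\kappa$, whose union is thick. Choose recursively null $G_\delta$ sets
$$G_\alpha\supset A_\alpha\cup\bigcup_{\beta<\alpha}G_\beta,$$
and put $G:=\bigcup_{\alpha<\kappa} G_\alpha$.

For $\delta\in\Delta$, fix ordinals $\delta_1<\delta_2<\cdots$ with supremum $\delta$. Let $k_\delta(s):=\min\{k:s\in G_{\delta_k}\}$, with $\min\emptyset=+\infty$, and define
$$N_{\delta,\pi}:=\{t\in\Omega:\ k_\delta(t_{\pi(1)})<k_\delta(t_{\pi(2)})<\cdots\}=\bigcap_j\bigcup_k\{t:\ t_{\pi(j)}\in G_{\delta_k},\ t_{\pi(j+1)}\notin G_{\delta_k}\}.$$
This is a $G_{\delta\sigma\delta}$ set. It is negligible, since $t_{\pi(1)}\in\bigcup_kG_{\delta_k}$ on it.

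A point $t\in N_{\delta,\pi}$ determines $\delta$, which is the supremum over $j$ of the ordinals $\min\{\alpha:t_j\in G_\alpha\}$. It then determines $\pi$, which lists the numbers $k_\delta(t_j)$ in increasing order. So the sets are pairwise disjoint.

Permutations of coordinates preserve the measure, so it suffices to prove thickness for $\pi=\mathrm{id}$. Let $K\subset\Omega$ be compact and of positive measure. Call a finite sequence $p$ *good* if the section $\{u\in\Omega:(p,u)\in K\}$ has positive measure. The empty sequence is good. If $p$ is good, then by Fubini's theorem the set of $s$ for which $(p,s)$ is good has positive measure. For each $\beta<\kappa$ we may thus choose $s(p,\beta)\in G\setminus G_\beta$ such that $(p,s(p,\beta))$ is good.

Start with $P_1:=\{\emptyset\}$ and $\beta_1:=0$. Put
$$P_{m+1}:=P_m\cup\{(p,s(p,\beta_m)):p\in P_m\},$$
and choose $\beta_{m+1}\in\,]\beta_m,\kappa[$ such that $G_{\beta_{m+1}}$ contains all entries of the finitely many sequences in $P_{m+1}$. Then $\delta:=\sup_m\beta_m$ belongs to $\Delta$, and $k_\delta$ is finite at all these entries.

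Take $t_1:=s(\emptyset,\beta_1)$. Given $p=(t_1,\dots,t_j)\in\bigcup_mP_m$, choose $m$ so large that $p\in P_m$ and $\beta_m\ge\delta_{k_\delta(t_j)}$, and set $t_{j+1}:=s(p,\beta_m)$. Since $t_{j+1}\notin G_{\beta_m}$, we have $k_\delta(t_{j+1})>k_\delta(t_j)$. The resulting point $t$ lies in $N_{\delta,\mathrm{id}}$. Each of its initial segments extends to a point of the closed set $K$, so $t\in K$. □

## 3. Measurable projections and convex duality

For $E\subset T\times X$ we write $E_t:=\{x:(t,x)\in E\}$ and $\operatorname{proj}E:=\{t:E_t\ne\emptyset\}$.

**Definition 3.1.** The space $X$ has *property* (P) if the following holds for every complete probability space $(T,\mathcal E,\mu)$ and every closed affine hyperplane $H\subset X$. Whenever $E\in\mathcal E\otimes\mathcal B(X)$ and all sections $E_t$ are closed convex (possibly empty) subsets of $H$, we have $\operatorname{proj}E\in\mathcal E$.

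Suslin spaces have (P), by the classical projection theorem [4, Theorem III.23]. The proof of (ii) below adapts Marczewski's argument for the Suslin operation ([11, Theorem 29.13]).

**Proposition 3.2.**

(i) *If $X$ has* (P), *then $\operatorname{dens}X<\mathrm{add}(\mathcal N)$.*

(ii) *If $X$ is a Banach space with $\operatorname{dens}X<\mathrm{add}(\mathcal N)$, then $X$ has* (P).

**Proof.** (i) Suppose that $\operatorname{dens}X\ge\mathrm{add}(\mathcal N)$. Then a closed hyperplane of $X$ contains points $x_\delta$, $\delta\in\Delta$, at mutual distances at least $1/2$. By Lemmas 2.3 and 2.4, the set $E:=\bigcup_\delta N_{\delta,\mathrm{id}}\times\{x_\delta\}$ is measurable, and its sections have at most one point. Both $\operatorname{proj}E$ and its complement are thick, so (P) fails.

(ii) We show that $\operatorname{proj}E$ is measurable for every $E\in\mathcal E\otimes\mathcal B(X)$. Passing to a sub-σ-algebra, we may assume that the probability space is of countable type.

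Consider the sets obtained by the Suslin operation from rectangles $A\times F$, with $A\in\mathcal E$ and $F$ closed. This class is stable under countable unions and intersections. It contains these rectangles and their complements, because open subsets of $X$ are $F_\sigma$. Hence it contains $\mathcal E\otimes\mathcal B(X)$, and we can write
$$E=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}E^\sigma,\qquad E^\sigma:=\bigcap_{n\ge1}A_{\sigma|n}\times F_{\sigma|n}.$$

Fix a dense set $D\subset X$ with $|D|<\mathrm{add}(\mathcal N)$. For $n\ge0$, $s\in\mathbb N^n$ and $d\in D^n$, let $S_{s,d}$ be the set of $t$ such that $(t,x)\in E^\sigma$ for some $\sigma$ extending $s$ and some $x$ with $\|x-d_i\|<2^{-i}$ for all $i\le n$. Then
$$S_{\emptyset,\emptyset}=\operatorname{proj}E,\qquad S_{s,d}=\bigcup_{k\in\mathbb N,\ e\in D}S_{(s,k),(d,e)}.$$
Choose an envelope $B_{s,d}$ of $S_{s,d}$ that is contained in $\bigcap_{1\le i\le n}A_{s|i}$, and is empty when $S_{s,d}$ is. By Lemma 2.2, each set
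$$B_{s,d}\setminus\bigcup_{k,e}B_{(s,k),(d,e)}$$
is measurable. It misses $S_{s,d}$, so it is negligible. By the same lemma, the union $N$ of all these sets is negligible.

Let $t\in B_{\emptyset,\emptyset}\setminus N$. Inductively we find $\sigma\in\mathbb N^{\mathbb N}$ and $d\in D^{\mathbb N}$ with $t\in B_{\sigma|n,d|n}$ for all $n$. Thus $t\in\bigcap_nA_{\sigma|n}$. Since $S_{\sigma|n,d|n}\neq\emptyset$, there is a point $x_n$ with $x_n\in F_{\sigma|i}$ and $\|x_n-d_i\|<2^{-i}$ for all $i\le n$. The sequence $(x_n)$ is Cauchy, and its limit $x$ lies in every $F_{\sigma|i}$. Hence $(t,x)\in E$.

We have shown that $B_{\emptyset,\emptyset}\setminus N\subset\operatorname{proj}E\subset B_{\emptyset,\emptyset}$, so $\operatorname{proj}E$ is measurable. □

Selections will come from the following measurable form of the Hahn–Banach theorem.

**Lemma 3.3.** *Let $(T,\mathcal F,\nu)$ be of countable type, let $\operatorname{dens}X<\mathrm{add}(\mathcal N)$, and let $c\geq0$. Let $p_t\le c\|\cdot\|$, $t\in T$, be real-valued sublinear functions on $X$ such that $t\mapsto p_t(x)$ is measurable for each $x$. Then there is a measurable $x^*(\cdot):T\to X^*$ with $x^*(t)\le p_t$ for all $t$.*

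**Proof.** Let $(d_\alpha)$ be a well-ordered basis over $\mathbb Q$ of a dense $\mathbb Q$-linear subspace $V\subset X$ of cardinality $\operatorname{dens}X$. Let $V_\alpha$ be the $\mathbb Q$-span of the $d_\beta$ with $\beta<\alpha$.

Suppose that $\mathbb Q$-linear maps $l_t\le p_t$ have been defined on $V_\alpha$, with $t\mapsto l_t(u)$ measurable for each $u\in V_\alpha$. Put
$$l_t(d_\alpha):=\inf_{u\in V_\alpha}\big(p_t(u+d_\alpha)-l_t(u)\big).$$
By the usual Hahn–Banach step, this number is finite and defines a $\mathbb Q$-linear extension dominated by $p_t$. It is measurable in $t$ by Lemma 2.2. At limit stages we take unions.

The resulting map $l_t$ on $V$ satisfies $|l_t|\le c\|\cdot\|$. It therefore extends to some $x^*(t)\in X^*$ with $x^*(t)\le p_t$. Measurability at each $x\in X$ follows by taking a sequence in $V$ that converges to $x$. □

**Theorem 3.4.** *If $X$ has property* (P), *then* (1)–(3) *hold in $X$.*

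**Proof.** Let $f$ satisfy (5), and fix $x_0\in\operatorname{dom}I_f$. Choose a probability $\nu$ equivalent to $\mu$, and a countably generated $\mathcal E_0\subset\mathcal E$ such that $f$ is $\mathcal E_0\otimes\mathcal B(X)$-measurable. Let $\mathcal F\subset\mathcal E$ be the completion of $\mathcal E_0$ for the restriction of $\nu$. Put $\Phi:=\oint_Tf_t^*d\mu$. The proof has three steps.

**Step 1.** We show that the Lipschitz regularizations
$$f_t^n(y):=\inf_{u\in X}\big(f_t(u)+n\|u-y\|\big)$$
are $\mathcal F$-measurable in $t$ for each $y\in X$.

Fix $\phi\in X^*\setminus\{0\}$ and $c\in\mathbb R$, and write $g_t:=f_t+n\|\cdot-y\|$. Outside a negligible set in $\mathcal E_0$ we have $g_t(x_0)<+\infty$. For such $t$, if $g_t(u)<c$, then by convexity $g_t<c$ at all points of the segment $[x_0,u]$ close to $u$. At one of these points, $\phi(\cdot-x_0)$ is rational. Thus $f^n_t(y)<c$ if and only if
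$$\{u:\ \phi(u-x_0)=q,\ g_t(u)\le c'\}\ne\emptyset$$
for some rationals $q$ and $c'<c$. Property (P), applied in $(T,\mathcal F,\nu)$, proves the claim.

**Step 2.** We show that $\Phi^*=I_f$ on $X$. Integrating the Fenchel inequality gives $\Phi^*\le I_f$.

For the converse, fix $y\in X$. Each $f_t^n$ is either identically $-\infty$, or convex and $n$-Lipschitz. Moreover $f_t^n\uparrow f_t$, since $f_t$ is proper, convex and lsc. On the $\mathcal F$-measurable set where $f_t^n(y)>-\infty$, let $p_t$ be the directional derivative of $f_t^n$ at $y$. Elsewhere let $p_t:=0$. By Step 1, Proposition 3.2(i) and Lemma 3.3, there is a measurable $x_n^*(\cdot)$ with $\|x_n^*(t)\|\le n$ and $x_n^*(t)\in\partial f_t^n(y)$ on that set. As $f_t\ge f_t^n$, we have there
$$f_t^*(x_n^*(t))\le\langle x_n^*(t),y\rangle-f_t^n(y).\tag{6}$$

Put $b(t):=\langle\gamma(t),y\rangle+\beta(t)$. Take sets $S_n\uparrow T$ of finite $\mu$-measure, and let $T_n:=\{t\in S_n:f_t^n(y)>b(t)\}$. Define
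$$(z_n^*(t),\varphi_n(t)):=\begin{cases}\big(x_n^*(t),\ \min\{f_t^n(y),b(t)+n\}\big)&\text{if }t\in T_n,\\ (\gamma(t),\ b(t))&\text{otherwise.}\end{cases}$$
Then $z_n^*\in L$, $\varphi_n\in L^1(T)$, and $\varphi_n(t)\uparrow f_t(y)$ a.e. By (5) and (6),
$$f_t^*(z_n^*(t))\le\langle z_n^*(t),y\rangle-\varphi_n(t)\quad\text{a.e.}$$
Hence $\Phi^*(y)\ge\int_T\varphi_nd\mu$, and monotone convergence gives $\Phi^*(y)\ge I_f(y)$.

**Step 3.** By Step 2, the convex function $\Phi$ is not identically $+\infty$, and it is minorized by $\langle\cdot,x_0\rangle-I_f(x_0)$. The Fenchel–Moreau theorem ([16, Section 2.3]) yields $\mathrm{cl}^{w^*}\Phi=(I_f)^*$, which is (3).

Fix $x\in\operatorname{dom}I_f$ and $\varepsilon>0$, and put $\psi:=\Phi-\langle\cdot,x\rangle+I_f(x)$. Then $\inf\psi=0$ by Step 2, and by (3)
$$\partial_\varepsilon I_f(x)=\{\mathrm{cl}^{w^*}\psi\le\varepsilon\}=\mathrm{cl}^{w^*}\{\psi<\varepsilon\}.$$
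For the last equality, take convex combinations with a fixed point at which $\psi<\varepsilon$.

If $\psi(x^*)<\varepsilon$, choose $x^*(\cdot)$ and $r$ as in the definition of $\Phi(x^*)$ so that
$$\varepsilon(t):=r(t)+f_t(x)-\langle x^*(t),x\rangle$$
has integral less than $\varepsilon$. Then $\varepsilon(t)\ge0$ and $x^*(t)\in\partial_{\varepsilon(t)}f_t(x)$ a.e. This proves the inclusion "$\subset$" in (1). The opposite inclusion follows by integrating the $\varepsilon(t)$-subgradient inequalities. Intersecting over $\varepsilon>0$ gives (2). □

## 4. Characterization of the spaces in which the formulas hold

To refute the formulas, it is not enough to exhibit a nonmeasurable projection. We must control *all* scalarly measurable selections, including those with nonmeasurable norm. We do so by making the single measurable function in (8) below agree, on different thick sets, with different coordinates of the selection.

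**Theorem 4.1.** *Let $Z$ be a closed subspace of the normed space $X$ with $\mathrm{add}(\mathcal N)\le\operatorname{dens}Z\le\mathfrak c$, and let $T=[0,1]$ carry Lebesgue measure. There are closed separable subspaces $C_t\subset Z$, $t\in T$, such that:*

(i) *the graph of $t\mapsto C_t$ belongs to $\mathcal B(T)\otimes\mathcal B(X)$;*

(ii) *each $x\ne0$ belongs to $C_t$ only for a negligible set of $t$;*

(iii) *if $x^*(\cdot)$ is a measurable selection of $t\mapsto C_t^\perp$ and $z\in Z$, then $\langle x^*(t),z\rangle=0$ a.e.*

*Consequently, for $f_t:=\mathrm i_{C_t}$, the left-hand sides of* (1) *and* (2) *at $x=0$ equal $X^*$, while their right-hand sides equal $Z^\perp$. Formula* (3) *fails as well.*

**Proof.** We may work over $\Omega$ instead of $[0,1]$.

**Step 1.** We fix a basic sequence. By Mazur's construction ([12, Theorem 1.a.5]), which does not use completeness, $Z$ contains a normalized basic sequence $(e_n)$. Extend its coordinate functionals to $e_n^*\in X^*$ with $M:=\sup_n\|e_n^*\|<+\infty$, and put $a_n:=2^{-n}/(4M)$.

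Suppose that $\|w_n-e_n\|\le2a_n$ for all $n$. The operator
$$u\mapsto u+\sum_n\langle e_n^*,u\rangle(w_n-e_n)$$
on the completion of $X$ is within $1/2$ of the identity, and it maps $e_n$ to $w_n$. Hence every element of the closed span of $(w_n)$ is the sum of a series $\sum_n\lambda_nw_n$.

**Step 2.** We construct the subspaces. Put $\tau:=\operatorname{dens}Z$. Choose a dense set $D\subset B_Z$ of cardinality $\tau$ with $0\in D$, and an injection $h\mapsto\pi_h$ of $D$ into $\Pi$. Enumerate $\Delta\times D$ without repetitions as $(\delta(\xi),h_\xi)_{\xi<\tau}$, and set
$$N_\xi:=N_{\delta(\xi),\pi_{h_\xi}}.$$
These negligible sets are pairwise disjoint. For every $h\in D$, the set $\bigcup\{N_\xi:h_\xi=h\}$ is thick.

We choose vectors $z_{\xi,n}\in B_Z$ by recursion on $\xi<\tau$. Let $Y_\xi$ be the closed span of all the $e_n$, the $h_\eta$ with $\eta\le\xi$, and the $z_{\eta,n}$ with $\eta<\xi$. Its density is less than $\tau$, so $Z/Y_\xi$ is infinite-dimensional. Lifting a biorthogonal sequence from this quotient, we get $z_{\xi,n}\in B_Z$ and $z_{\xi,n}^*\in Y_\xi^\perp$ such that $\langle z^*_{\xi,n},z_{\xi,m}\rangle\ne0$ exactly when $m=n$. Define
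$$w_{\xi,n}:=e_n+a_nh_\xi+a_n^2z_{\xi,n},\qquad W_\xi:=\overline{\operatorname{span}}\,\{w_{\xi,n}:n\ge1\}.\tag{7}$$

By Step 1, each $w\in W_\xi$ has the form $\sum_n\lambda_nw_{\xi,n}$. Then $\langle z_{\xi,n}^*,w\rangle$ is a nonzero multiple of $\lambda_n$, so $w\in Y_\xi$ forces $w=0$. Therefore
$$W_\xi\cap Y_\xi=\{0\},\qquad W_\eta\subset Y_\xi\quad(\eta<\xi).$$
Put $C_t:=W_\xi$ for $t\in N_\xi$, and $C_t:=\{0\}$ for $t\notin\bigcup_\xi N_\xi$. A nonzero vector lies in at most one $W_\xi$, which gives (ii).

**Step 3.** We prove (i). For fixed $k$, the closed sets
$$F_{\xi,k}:=\{w\in W_\xi:\operatorname{dist}(w,Y_\xi)\ge1/k\},\qquad\xi<\tau,$$
are at mutual distances at least $1/k$. They thus form a locally finite family. The graph of $t\mapsto C_t$ is
$$(\Omega\times\{0\})\cup\bigcup_{k\ge1}\bigcup_{\xi<\tau}N_\xi\times F_{\xi,k},$$
and Lemma 2.3 applies.

**Step 4.** We prove (iii). Let $x^*(\cdot)$ be a measurable selection of $t\mapsto C_t^\perp$. The extended real-valued function
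$$\rho(t):=-\limsup_{n\to\infty}a_n^{-1}\langle x^*(t),e_n\rangle\tag{8}$$
is measurable. If $t\in N_\xi$ and $x^*(t)\in C_t^\perp$, then (7) gives
$$a_n^{-1}\langle x^*(t),e_n\rangle=-\langle x^*(t),h_\xi\rangle-a_n\langle x^*(t),z_{\xi,n}\rangle,$$
whence $\rho(t)=\langle x^*(t),h_\xi\rangle$.

Thus, for each $h\in D$, the measurable functions $\rho$ and $\langle x^*(\cdot),h\rangle$ agree at almost all points of a thick set. So they agree a.e. Taking $h=0$ gives $\rho=0$ a.e. Consequently $\langle x^*(t),h\rangle=0$ a.e. for each $h\in D$. Every point of $B_Z$ is the limit of a sequence in $D$, and (iii) follows.

Finally, the constant functions with values in $Z^\perp$ are selections of $t\mapsto C_t^\perp$. Hence $J=Z^\perp$ in Remark 2.1. □

**Remark 4.2.** The functions $t\mapsto\operatorname{dist}(x,C_t)$ in Theorem 4.1 are not all measurable. Otherwise (7) would give $\operatorname{dist}(e_n+a_nh,C_t)\le a_n^2$ a.e. for every $h\in D$. Comparing $h$ with $0$, we would get $\operatorname{dist}(h,C_t)\le2a_n$ a.e. for all $n$, contrary to (ii). So the theorem concerns normality defined by joint measurability, as in [5, 9]. It makes no claim about definitions that require the epigraphs to be Effros measurable.

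In Theorem 4.1 the domain of $I_f$ is a point. The next example shows that even the best regularity of $I_f$ does not restore the formulas.

**Example 4.3.** Let $X$ be a Hilbert space with $\operatorname{dens}X\ge\mathrm{add}(\mathcal N)$, and let $\|h\|=1$. We construct a nonnegative convex normal integrand over $[0,1]$ such that $I_f=\frac12\|\cdot\|^2$, while the right-hand side of (2) at $x=h$ is empty.

Again we work over $\Omega$. Fix $\pi_0\ne\pi_1$ in $\Pi$. For $\xi=(\delta,i)\in\Delta\times\{0,1\}$, put $N_\xi:=N_{\delta,\pi_i}$ and $h_\xi:=ih$. Choose vectors $e_n$ and $z_{\xi,n}$ which, together with $h$, form an orthonormal system. Define $W_\xi$ by (7) with $a_n:=2^{-n}$. Let $P_\xi$ be the orthogonal projection onto the closed span of $(z_{\xi,n})_n$.

Every $w\in W_\xi$ lies in the closed span of $h$, $(e_n)_n$ and $(z_{\xi,n})_n$, and satisfies
$$\langle w,z_{\xi,n}\rangle=a_n^2\langle w,e_n\rangle,\qquad\langle w,h\rangle=i\sum_na_n\langle w,e_n\rangle.$$
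Hence $W_\xi\cap\ker P_\xi=\{0\}$, and we may define
$$g_\xi(y+w):=\tfrac12\|y\|^2\qquad(y\in\ker P_\xi,\ w\in W_\xi),$$
with $g_\xi:=+\infty$ elsewhere. This convex function is lsc, since each nonempty sublevel set is the sum of a weakly compact set and a closed subspace. Put $f_t:=g_\xi$ for $t\in N_\xi$, and $f_t:=\frac12\|\cdot\|^2$ for all other $t$.

By Bessel's inequality, the closed sets $F_{\xi,k}:=\{x:\|P_\xi x\|\ge1/k\}$ form a locally finite family for each fixed $k$. By Lemma 2.3, the sets
$$Q:=\bigcup_{k,\xi}N_\xi\times F_{\xi,k},\qquad Q\cap\{f\le r\}=\bigcup_{k,\xi}N_\xi\times\big(F_{\xi,k}\cap\{g_\xi\le r\}\big)$$
are measurable. Outside $Q$ we have $f(t,x)=\frac12\|x\|^2$. So $f$ is a convex normal integrand. Each $x$ satisfies $P_\xi x=0$ for all but countably many $\xi$, and therefore $I_f=\frac12\|\cdot\|^2$.

Since $g_\xi$ vanishes on $W_\xi$, we have $\operatorname{dom}g_\xi^*\subset W_\xi^\perp$. Step 4 above then shows that every measurable selection of $t\mapsto\operatorname{dom}f_t^*$ is a.e. orthogonal to $h$. The right-hand side of (1) at $h$ is thus contained both in $h^\perp$ and in $\partial_\varepsilon I_f(h)=h+\sqrt{2\varepsilon}\,B_X$. It is empty for $\varepsilon<1/2$.

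The same example rules out nonseparable versions of the exact formula [9, Theorem 4.2(ii)] and of the sequential formula [9, Corollary 4.9]. Indeed, both would express $h$ through integrals of such selections, as the normal cone to $\operatorname{dom}I_f$ is $\{0\}$. The continuity condition of the former is satisfied. A strongly measurable $x(\cdot)$ has essentially separable range, so $\int_T f_t(x(t))\,dt=\frac12\int_T\|x(t)\|^2dt$.

We now prove the converse of Theorem 3.4.

**Theorem 4.4.** *For a normed space $X$, the following assertions are equivalent.*

(i) *Formulas* (1)–(3) *hold in $X$.*

(ii) *Formula* (2) *holds at $x=0$ for every complete probability space and every convex normal integrand $f_t=\mathrm i_{C_t}$ in which the $C_t$ are closed convex cones.*

(iii) *$X$ has property* (P).

*Each of them implies that $\operatorname{dens}X<\mathrm{add}(\mathcal N)$.*

**Proof.** The implication (iii) ⇒ (i) is Theorem 3.4, and (i) ⇒ (ii) is clear. Assume (ii). If $\operatorname{dens}X\ge\mathrm{add}(\mathcal N)$, then $X$ has a closed subspace of density exactly $\mathrm{add}(\mathcal N)$, and Theorem 4.1 contradicts (ii). So $\operatorname{dens}X<\mathrm{add}(\mathcal N)$. Suppose that (P) fails for some $E\subset T\times H$. We construct a counterexample to (ii).

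**Step 1.** We normalize the data. After a translation, $H=\{\phi=1\}$ with $\phi\in X^*$. Intersecting the sections with a suitable closed ball, we may assume that they are bounded and that $S:=\operatorname{proj}E$ is still nonmeasurable.

Choose a countably generated $\mathcal E_0\subset\mathcal E$ with $E\in\mathcal E_0\otimes\mathcal B(X)$, and work from now on with the restriction of $\mu$ to $\mathcal E_0$. Envelopes of $S$ and of $T\setminus S$ meet in a set of positive measure. Restricting to this set and normalizing, we may assume that both $S$ and $T\setminus S$ are thick.

**Step 2.** For each $n\ge1$, we find a countably valued $\mathcal E_0$-measurable map $u_n:T\to H$ such that
$$R_n:=\{s\in T:\operatorname{dist}(u_n(s),E_s)<1/n\}$$
is thick. Note that $R_n\subset S$.

Let $D$ be dense in $H$, with $|D|<\mathrm{add}(\mathcal N)$. For $d\in D$, let $B_d\in\mathcal E_0$ be an envelope of $\{s:\operatorname{dist}(d,E_s)<1/n\}$. These envelopes cover $S$. By Lemma 2.2, countably many of them, say $B_{d_1},B_{d_2},\dots$, cover almost all of $T$. Put $u_n:=d_j$ on $B_{d_j}\setminus\bigcup_{i<j}B_{d_i}$, and $u_n:=d_1$ on the remaining negligible set. A set of positive measure meets one of these pieces in positive measure. By the definition of an envelope, it then meets $R_n$.

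**Step 3.** We define a new probability space and the cones. In the product $(T,\mathcal E_0,\mu)^{\mathbb N}$, consider the sets
$$T'_n:=\{t=(t_m)_m:\ t_n\in R_n,\ \text{ and }t_m\notin S\text{ for all }m\ne n\}.$$
Each is a product of thick sets, hence is thick ([7, 254L]). Give $T':=\bigcup_nT_n'$ the completion of the trace measure. This probability space is of countable type, and every $T_n'$ is thick in it.

Fix $h\in H$ and define
$$E':=\bigcup_{n\ge1}\{(t,x)\in T'\times X:\ x-h+u_n(t_n)\in E_{t_n}\}.$$
This set is product measurable, because each $u_n$ is countably valued. For $t\in T_n'$, only the $n$-th term contributes, so that
$$E'_t=h-u_n(t_n)+E_{t_n}.$$
This is a nonempty bounded closed convex subset of $H$, at distance less than $1/n$ from $h$. Consequently,
$$C_t:=\{0\}\cup\{x:\ \phi(x)>0,\ x/\phi(x)\in E'_t\}$$
is a closed convex cone, and $t\mapsto C_t$ has measurable graph.

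For fixed $x$ and $n$, the set $\{s\in T:x-h+u_n(s)\in E_s\}$ belongs to $\mathcal E_0$ and is contained in $S$. It is negligible, since $T\setminus S$ is thick. Hence each $x\ne0$ belongs to $C_t$ only for a negligible set of $t$.

**Step 4.** Let $x^*(\cdot)$ be a measurable selection of $t\mapsto C_t^\circ$. Its norm is a supremum of fewer than $\mathrm{add}(\mathcal N)$ measurable functions, so it is measurable by Lemma 2.2. At almost all points of $T'_n$ we have $\operatorname{dist}(h,C_t)<1/n$ and $x^*(t)\in C_t^\circ$, and therefore
$$\langle x^*(t),h\rangle\le\|x^*(t)\|/n.$$
Since $T_n'$ is thick, this inequality holds a.e. on $T'$. Letting $n\to\infty$ gives $\langle x^*(t),h\rangle\le0$ a.e. By Remark 2.1, this contradicts (ii). □

**Corollary 4.5.** *For a Banach space $X$, the following assertions are equivalent.*

(i) *Formulas* (1)–(3) *hold in $X$.*

(ii) *Formula* (2) *holds at $x=0$ for Lebesgue measure on $[0,1]$ and all Borel integrands $f_t=\mathrm i_{C_t}$ in which the $C_t$ are closed subspaces.*

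(iii) $\operatorname{dens}X<\mathrm{add}(\mathcal N)$.

*In particular, the statement that* (1)–(3) *hold in $\ell^2(\omega_1)$ is independent of ZFC, provided ZFC is consistent.*

**Proof.** The implication (i) ⇒ (ii) is clear, and (ii) ⇒ (iii) follows from Theorem 4.1. Proposition 3.2(ii) and Theorem 3.4 give (iii) ⇒ (i). The continuum hypothesis implies $\mathrm{add}(\mathcal N)=\aleph_1$. Martin's axiom implies $\mathrm{add}(\mathcal N)=\mathfrak c$, and it is consistent with $\mathfrak c>\aleph_1$ (see [1]). □

For separable normed spaces, Theorem 4.4 shows that a regularity assumption close to the Suslin property cannot be avoided.

**Corollary 4.6.** *If* (1)–(3) *hold in a separable normed space $X$, then $X$ is measurable for the completion of every Borel probability on its completion $\widehat X$.*

**Proof.** Take $T:=\widehat X$ with such a completed probability. Choose $\phi\in X^*$ and $h\in X$ with $\phi(h)=1$, and extend $\phi$ continuously to $\widehat X$. The set
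$$E:=\{(t,x)\in\widehat X\times X:\ x=t-\phi(t)h\}$$
is closed, so it is product measurable by separability. Its sections are empty or singletons in $\ker\phi$, and $\operatorname{proj}E=X$. Property (P) gives the conclusion. □

The proof of Theorem 4.4 changes the measure space. The following explicit example uses Lebesgue measure.

**Example 4.7.** Every infinite-dimensional separable Banach space $Y$ has a dense hyperplane $X$ in which (1)–(3) fail for Lebesgue measure on $[0,1]$.

Take a normalized basic sequence $(e_n)$ in $Y$. The vectors $u(s):=\sum_{n\ge1}s^ne_n$, $0<s<1$, are linearly independent and depend continuously on $s$. For $t\in[0,1]$, put
$$h:=u(3/4),\qquad v_1(t):=u\Big(\frac{1+t}8\Big),\qquad v_2(t):=u\Big(\frac{3+t}8\Big),\qquad v_3(t):=h-v_1(t)-v_2(t).$$
Partition $[0,1]$ into thick sets $S_1,S_2,S_3$, which is possible by Lemma 2.4. Choose a linear functional $\phi$ on $Y$ such that $\phi(h)=0$ and $(\phi(v_1(t)),\phi(v_2(t)))$ equals $(0,1)$ on $S_1$, $(1,0)$ on $S_2$, and $(1,-1)$ on $S_3$. Since $\phi\circ v_1$ is nonmeasurable, $\phi$ is discontinuous, and $X:=\ker\phi$ is a dense hyperplane. Moreover, $v_i(t)\in X$ exactly when $t\in S_i$.

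Let
$$C_t:=X\cap\big(\mathbb Rv_1(t)\cup\mathbb Rv_2(t)\cup\mathbb Rv_3(t)\big).$$
The graph of $t\mapsto C_t$ is the trace of a σ-compact subset of $[0,1]\times Y$. For $t\in S_i$ we have $C_t=\mathbb Rv_i(t)$, and these lines are distinct for distinct $t$.

Let $x^*(\cdot)$ be a measurable selection of $t\mapsto C_t^\perp$, with values in $X^*=Y^*$. Each function $t\mapsto\langle x^*(t),v_i(t)\rangle$ is measurable, because $v_i$ is a uniform limit of step functions with values in $X$. It vanishes at almost all points of $S_i$, hence a.e. Adding the three identities gives $\langle x^*(t),h\rangle=0$ a.e., and Remark 2.1 applies.

Here $(X^*,w^*)$ is a countable union of compact metrizable sets, hence is Suslin. Only the Suslin property of $X$ is missing.

We end with the opposite situation, which lies outside the class of normed spaces.

**Example 4.8.** There is a Suslin locally convex space, with non-Suslin dual, in which (1)–(3) fail for Lebesgue measure on $[0,1]$.

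Let $X$ be the space of finitely supported sequences $p=(p_n)_{n\ge1}$ of real polynomials. For $t\in[0,1]$ and $y\in\mathbb R^{\mathbb N}$, put
$$l_{t,y}(p):=\sum_ny_np_n(t).$$
Let $R_0\subset\mathbb R^{\mathbb N}$ be the space of finitely supported sequences, and let $R_1$ be the span of the sequences $(q^n)_n$ with $q\neq0$. Then $R_0\cap R_1=\{0\}$, and each $R_i$ separates finitely supported sequences. Partition $[0,1]$ into thick sets $S_0,S_1$, and define
$$X^*:=\operatorname{span}\{l_{t,y}:\ t\in S_i,\ y\in R_i,\ i=0,1\}.$$
This space separates the points of $X$. With the topology $\sigma(X,X^*)$, the space $X$ is a countable union of finite-dimensional subspaces, so it is Suslin.

Let $C_t:=\{p:p_n(t)=0\text{ for all }n\}$. For $t\in S_i$, this subspace equals $\bigcap_{y\in R_i}\ker l_{t,y}$, so it is closed. The graph of $t\mapsto C_t$ is measurable, since its trace on $[0,1]\times F$ is closed for every finite-dimensional subspace $F$. A nonzero $p$ lies in only finitely many $C_t$. Polynomial interpolation shows that the annihilator of $C_t$ in $X^*$ is
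$$C_t^\perp=\{l_{t,y}:y\in R_i\}\qquad(t\in S_i).$$

A measurable selection of $t\mapsto C_t^\perp$ thus has the form $l_{t,y(t)}$ a.e. Testing it on constant polynomials shows that $y(\cdot)$ is measurable. The set $R_0$ is Borel and $S_0$ is thick, so $y(t)\in R_0$ a.e. It follows that $y(t)\in R_0\cap R_1=\{0\}$ at almost all points of $S_1$, and hence $y(t)=0$ a.e. As in Remark 2.1, the right-hand sides of (1) and (2) for $f_t:=\mathrm i_{C_t}$ at $x=0$ are $\{0\}$, while the left-hand sides are $X^*$. Formula (3) fails likewise.

Finally, $(X^*,w^*)$ is a subspace of the algebraic dual of $X$, which is homeomorphic to $\mathbb R^{\mathbb N}$. The continuous map $t\mapsto l_{t,(1,0,0,\dots)}$ pulls $X^*$ back to the nonmeasurable set $S_0$. So $X^*$ is not Suslin.
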